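\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\di}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Multiplicative hardness\\ of bilevel programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case complexity of polynomial bilevel optimization over boxes, up to a constant factor in the exponent. With $n$ upper-level variables, $m\ge n$ lower-level variables and degree $d$, a convex lower level gives the single-level order $d^{O(n+m)}$. We show that without convexity the right order is $d^{\Theta(nm)}$. Geometrically, this is the largest number of basins of a value function. It follows unconditionally that single-level reformulations, even approximate ones, need $nm$ variables up to a logarithmic factor. Computationally, it is the optimal running time under the exponential time hypothesis. The jump from $n+m$ to $nm$ already occurs for an affine upper objective and a quadratic lower objective with one negative eigenvalue. With $k$ levels of $N$ variables the exponent is $N^k$. Under the same hypothesis, the classical decision procedures for the reals are therefore optimal for every fixed number of quantifier alternations.
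\end{abstract}

\section{Introduction}

We study the optimistic bilevel program
\begin{equation}\label{eq:BP}\tag{BP}
\begin{aligned}
\underset{x\in\cX,\;y}{\text{Minimize}}&\quad P(x,y)\\
\text{s.t.}&\quad y\in\Theta(x):=\argmin_{y'\in\cY}Q(x,y'),
\end{aligned}
\end{equation}
where $\cX\subset\RR^n$ and $\cY\subset\RR^m$ are compact boxes and $P,Q$ are polynomials of degree at most $d\ge2$. The leader chooses $x$ and the follower chooses $y$. The \emph{value function} is $\varphi(x)=\min_{y\in\Theta(x)}P(x,y)$. We measure its geometric complexity by its number of \emph{basins}: the largest number of connected components of a set $\{\varphi<\theta\}$, $\theta\in\RR$. For rational data, $L$ is the bit length of the input, polynomials being given as lists of monomials.

\subsubsection*{Motivation and objectives}

Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} proved that polynomial bilevel programs over bounded boxes represent all locally bounded, lower semicontinuous semi-algebraic functions, and that their decision version is $\Sigma_2^p$-hard. They left the quantitative side of their representation open. Neither result says how much more a bilevel program costs than a single-level one. In particular, $\Sigma_2^p$-hardness does not: with binary variables, enumeration solves both kinds of programs in about $2^{n+m}$ steps.

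With continuous variables, the known bounds are far apart. A single-level program in $n+m$ variables has $d^{O(n+m)}$ basins and can be solved in time $d^{O(n+m)}L^{O(1)}$. For \eqref{eq:BP}, general bounds come from quantifier elimination \cite{Renegar,BPR}, whose exponent involves the \emph{product} of the dimensions. One may hope that this product is an artifact of a general-purpose tool. Indeed, the usual approach to \eqref{eq:BP}, through optimality conditions or duality, aims at a single-level program with $O(n+m)$ variables. We show that the product is intrinsic.

\subsubsection*{One direction of negative curvature multiplies the exponent}

\begin{theorem}[The exponent of bilevel programming is $nm$]\label{thm:main}
There are constants $c,C>0$ such that the following holds for $C\le n\le m$ and $d\ge 2$.
\begin{enumerate}
\item The value function of \eqref{eq:BP} has at most $d^{Cnm}$ basins, and $\inf\varphi<\theta$ can be decided in time $d^{Cnm}L^{O(1)}$. If $Q$ is convex in $y$, then $nm$ can be replaced by $n+m$.
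\item Some value function has at least $d^{cnm}$ basins, and so does every function within uniform distance $1/4$ of it.
\item Under the exponential time hypothesis, no algorithm computes the optimal value within $1/4$ in time $d^{cnm}L^{O(1)}$, even if $d$ is fixed and $n=m$.
\end{enumerate}
For $d=2$, both lower bounds hold with $P$ affine and $\nabla^2_{yy}Q$ having at most one negative eigenvalue.
\end{theorem}

The first item follows from classical results (Proposition~\ref{prop:upper}). The other two are special cases of Theorems~\ref{thm:basins} and~\ref{thm:eth}. The mechanism is the following. A follower with $m$ variables can read about $m\log d$ bits of a real number. If it is nonconvex, it can also choose \emph{which} coordinates of $x$ to read. The same $m$ variables then control all $n$ coordinates, and the leader faces a search over $nm\log d$ bits.

\subsubsection*{Contributions}

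We work with any fixed number $k$ of levels, of dimensions $n_1,\dots,n_k$, the last being the largest.
\begin{enumerate}
\item \textbf{Geometric complexity.} Value functions can have $d^{\Omega(n_1\cdots n_k)}$ basins (Section~\ref{sec:geo}). Hence removing a level, or making a follower convex, can force a superlinear increase in dimension. No complexity assumption is needed.
\item \textbf{Computational complexity.} Under the exponential time hypothesis, the same quantity bounds the running time from below (Section~\ref{sec:comp}). This matches the bounds of \cite{Renegar,BPR} for the first-order theory of the reals. With no hypothesis, we prove that \eqref{eq:BP} cannot be decided in time $O(L^{2-\epsilon})$, even nondeterministically.
\end{enumerate}

\subsection*{Relation to existing work, in brief}

The hardness results of \cite{Jeroslow,BLPV,SS} place multilevel problems in complexity classes, which are insensitive to polynomial changes of dimension. Our constructions use two classical ideas: the reuse of one subformula through a quantifier \cite{FR,Furer,DH}, and the extraction of digits by folding maps \cite{BD,BMM,Telgarsky}. To our knowledge, the matching lower bounds, and their validity for box-constrained programs one eigenvalue away from convexity, are new. Appendix~\ref{app:work} gives more details.

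\section{Geometric hardness: counting basins}\label{sec:geo}

Section~\ref{sec:prelim} gives definitions and upper bounds. Section~\ref{sec:rep} proves the representation theorem behind our exponential lower bounds. Section~\ref{sec:basins} applies it to basins and reformulations, and Section~\ref{sec:summary} treats some variants.

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$ is fixed and constants may depend on $k$. Logarithms are in base two. We write $a_+=\max(a,0)$, $a_-=\max(-a,0)$, and $\di{z}$ for the distance from $z$ to the nearest integer.

\subsubsection*{Multilevel programs}

\begin{definition}[$k$-level programs]
A program of \emph{format} $(n_1,\dots,n_k;d)$ consists of compact boxes $\cX_j\subset\RR^{n_j}$ and polynomials $Q_1,\dots,Q_k$ of degree at most $d$ in $x=(x^1,\dots,x^k)$. Let $\cF_k=\cX_1\times\dots\times\cX_k$. For $j=k,\dots,2$, let $\cF_{j-1}$ be the set of $x\in\cF_j$ that minimize $Q_j$ among the points of $\cF_j$ with the same $x^1,\dots,x^{j-1}$. The value function is
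\[
\varphi(x^1)=\inf\{Q_1(x^1,\dots,x^k)\mid (x^1,\dots,x^k)\in\cF_1\}.
\]
The program is \emph{zero-sum} if $Q_j=(-1)^jq$ for all $j$ and some polynomial $q$.
\end{definition}

For $k=2$ this is \eqref{eq:BP}. For a zero-sum program,
\begin{equation}\label{eq:zerosum}
\varphi(x^1)=-\min_{x^2\in\cX_2}\max_{x^3\in\cX_3}\cdots\; q(x^1,\dots,x^k).
\end{equation}
Indeed, by downward induction on $j$, every $(x^1,\dots,x^j)$ extends to a point of $\cF_j$, and at all such extensions $q$ equals the value of the remaining game, which is continuous in $(x^1,\dots,x^j)$.

The following bounds are derived from quantifier elimination in Appendix~\ref{app:upper}.

\begin{proposition}[Upper bounds]\label{prop:upper}
The value function has at most $d^{O(e)}$ basins, and $\inf\varphi<\theta$ can be decided in time $d^{O(e)}L^{O(1)}$, where
\begin{enumerate}
\item $e=n+m$ for \eqref{eq:BP} with $Q$ convex in $y$;
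\item $e=nm$ for \eqref{eq:BP} in general;
\item $e=n_1\cdots n_k$ for zero-sum $k$-level programs;
\item $e=N^k$ for $k$-level programs with at most $N$ variables per level.
\end{enumerate}
\end{proposition}

\subsubsection*{Networks}

\begin{definition}[Networks]
A \emph{network} of degree $\delta$ with $G$ gates, on a compact box $Z$, is a function $z\mapsto a_{G+1}$ computed by
\[
a_i=A_i(z)+\sum_{l<i}\alpha_{il}\,p_l\quad(1\le i\le G+1),\qquad p_i=(a_i)_+\quad(1\le i\le G),
\]
where the $A_i$ are polynomials of degree at most $\delta$ and all coefficients are rational.
\end{definition}

Linear combinations cost no gate. A maximum or minimum of two numbers, or an absolute value, costs one. Selection among $r$ numbers costs $O(r)$ gates: if $v_0,\dots,v_{r-1}\in[0,U]$ and $t\in\{0,\dots,r-1\}$, then
\begin{equation}\label{eq:select}
v_t=\sum_{i<r}\big(v_i-U|t-i|\big)_+ .
\end{equation}
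Given $d\ge2$, we set $\delta=\lfloor d/2\rfloor$ and $\beta=\max(2,\delta)$, so that $d^{1/3}\le\beta\le d$.

\subsection{Value functions represented with few variables}\label{sec:rep}

In the next theorem, the number of variables grows with the sum of the $m_j$, while the number $\log R$ of readable bits grows with their product.

\begin{theorem}[Representation with few variables]\label{thm:rep}
Let $m_2,\dots,m_k\ge1$ and $T\ge2$ be integers, and let $R=\beta^{m_2\cdots m_k}$. Let $g_1,\dots,g_4$ be networks of degree one on $[0,1]^n\times[0,T-1]$, with at most $G$ gates, such that $g_l(x,t)\in[0,R]$ whenever $t$ is an integer. For positive rationals $\omega_1,\dots,\omega_4$, define
\begin{equation}\label{eq:h}
h(x)=\min_{t\in\{0,\dots,T-1\}}\ \max_{1\le l\le4}\ \omega_l\di{g_l(x,t)} .
\end{equation}
There is a zero-sum $k$-level program of degree at most $d$, with $\cX_1=[0,1]^n$, such that $|\varphi+h|\le1/8$. It has $O(m_j)$ variables at each level $1<j<k$, and $O(G+\log T+m_2+\dots+m_k)$ variables at level $k$. It can be computed in time polynomial in $d$, $\log R$ and the bit length of the data.

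If $k=d=2$, then $\nabla^2_{yy}Q$ has at most one negative eigenvalue, and $P$ can be replaced by an affine function with $|P(x,y)+h(x)|\le1/8$ for all $y\in\Theta(x)$.
\end{theorem}

The proof rests on two lemmas. The first writes $\di{\cdot}$ as the value of a game whose payoff is a network. The second lets the last player evaluate this network.

\begin{lemma}[The distance to the integers as a game]\label{lem:game}
For $z\in[0,\beta^{m_2\cdots m_k}]$,
\[
\di{z}=\min_{y^2}\max_{y^3}\cdots\;\gamma_0(z,y^2,\dots,y^k),
\]
where $y^j$ ranges over a box of dimension at most $m_j+2$, and $\gamma_0$ is a network of degree $\delta$ with $O(m_2+\dots+m_k)$ gates. The only monomial of the $A_i$ that involves $z$ is $z$ itself. If $k=2$ and $\delta=1$, the block $y^2$ is empty.
\end{lemma}

\begin{proof}
We start with one move and the interval $[0,\beta^m]$, where $m=m_k$.
\begin{enumerate}
\item Suppose $\delta=1$. For $i\ge0$, the map $z\mapsto\min(z,2^i-z)$ sends $[0,2^i]$ to $[0,2^{i-1}]$ and preserves $\di{z}$. Applying it for $i=m,\dots,0$ computes $\di{z}$ with $m+1$ gates and no variable.
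\item Suppose $\delta\ge2$, and let $\pi(u)=\prod_{j=0}^{\delta-1}(u-j)$. On $[0,\delta-1]$, one factor has absolute value $\di{u}$ and the others have absolute value at least $1/2$. Hence $2^\delta|\pi(u)|\ge\di{u}$, and
\[
\di{z}=\min_{u\in[0,\delta-1]^{m+1}}\ \Big|z-\sum_{i=0}^{m}\delta^iu_i\Big|+\delta^{m+1}2^\delta\max_i|\pi(u_i)| .
\]
Here ``$\le$'' follows from $\di{z}\le|z-\sum_i\delta^iu_i|+\sum_i\delta^i\di{u_i}$. Equality is attained at the digits of an integer nearest to $z$.
\end{enumerate}

Now suppose that $\di{v}=\min_{y}\max_{y'}\cdots\gamma(v,y,y',\dots)$ on $[0,S]$, for an integer $S\ge2$, and let $m\ge1$. Every integer of $[0,S^m]$ equals $\sum_{i<m}S^iu_i$ for some $u_i\in\{0,\dots,S\}$. The argument just used gives, for $z\in[0,S^m]$,
\begin{equation}\label{eq:digits}
\di{z}=\min_{u\in[0,S]^m}\ \Big|z-\sum_{i<m}S^iu_i\Big|+S^m\max_{i<m}\di{u_i}.
\end{equation}
Put $v_i=|u_i-1/2|\in[0,S]$, so that $\di{u_i}=1/2-\di{v_i}$. Since $\di{\cdot}$ is $1$-Lipschitz,
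\begin{equation}\label{eq:challenge}
\max_{i<m}\di{u_i}=\max_{v\in[0,S]}\ \Big(\frac12-\min_{i<m}|v-v_i|-\di{v}\Big).
\end{equation}
Substitute $-\di{v}=\max_y\min_{y'}\cdots(-\gamma)$ into \eqref{eq:challenge}, and \eqref{eq:challenge} into \eqref{eq:digits}. The maximizations over $v$ and $y$ merge into one move. We obtain a game on $[0,S^m]$ with a new first move of dimension $m$, one more variable in the second move, and $O(m)$ more gates. Applying this step with $m=m_{k-1},\dots,m_2$ proves the lemma.
\end{proof}

\begin{lemma}[Networks as strongly convex programs over a box]\label{lem:lift}
Let $\gamma$ be a network of degree $\delta$ with $G\ge1$ gates on $Z$, and let $\epsilon>0$. One can compute, in time polynomial in $\delta$ and the bit length of the data, a box $W\subset\RR^{2G}$ and polynomials $q(z,w)$ and $a(z,w)$, of degrees at most $2\delta$ and $\delta$, such that for all $z\in Z$:
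\begin{enumerate}
\item $\gamma(z)-\epsilon\le\min_{w\in W}q(z,w)\le\gamma(z)$;
\item $q(z,\cdot)$ is a strongly convex quadratic function;
\item its minimizer $w$ over $W$ satisfies $|a(z,w)-\gamma(z)|\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_i^\star(z)$ and $p_i^\star(z)$ be the values computed by the network. Choose $U\ge 1$ with $|a_i^\star|\le U$ on $Z$, and $A\ge1$ with $|\alpha_{il}|\le A$. Take variables $w=(p,r)\in W=[0,U]^{2G}$, and set
\[
a_i=A_i(z)+\sum_{l<i}\alpha_{il}p_l,\qquad a=a_{G+1},\qquad E_i=p_i^2+r_i^2-2a_i(p_i-r_i)+a_i^2 .
\]
Expanding the squares shows that
\[
E_i=\big(p_i-(a_i)_+\big)^2+\big(r_i-(a_i)_-\big)^2+2(a_i)_-p_i+2(a_i)_+r_i .
\]
Thus $E_i\ge e_i^2$ on $Z\times W$, where $e_i=p_i-(a_i)_+$. All the $E_i$ vanish at the point $w^\star\in W$ given by $p_i=(a_i^\star)_+$ and $r_i=(a_i^\star)_-$.

From $|p_i-p_i^\star|\le|e_i|+A\sum_{l<i}|p_l-p_l^\star|$, induction gives $\sum_{l\le i}|p_l-p_l^\star|\le(1+A)^{i-1}\sum_{l\le i}|e_l|$. Hence
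\begin{equation}\label{eq:error}
|a_i-a_i^\star|\le(1+A)^G\sum_{l<i}|e_l|\qquad(1\le i\le G+1).
\end{equation}
In particular $|a-\gamma(z)|\le C\|e\|$, where $C=G(1+A)^G$ and the norm is Euclidean. Define
\[
q=a+\frac{C^2}{\epsilon}\sum_{i=1}^G\mu_iE_i,\qquad \mu_i=(1+12GA^2)^{G-i}\ge1 .
\]
Then $q(z,w^\star)=\gamma(z)$, and on $W$,
\[
q\ \ge\ \gamma(z)-C\|e\|+\frac{C^2}{\epsilon}\|e\|^2\ \ge\ \gamma(z)-\frac{\epsilon}{4}.
\]
This proves the first claim. At a minimizer $q\le\gamma(z)$, so $C\|e\|\le\epsilon$, which proves the third.

For the second claim, put $b_i=\sum_{l<i}\alpha_{il}p_l$. The part of $E_i$ that is quadratic in $w$ is
\[
p_i^2+r_i^2-2b_i(p_i-r_i)+b_i^2\ \ge\ \tfrac12(p_i^2+r_i^2)-3b_i^2\ \ge\ \tfrac12(p_i^2+r_i^2)-3GA^2\sum_{l<i}p_l^2 .
\]
Since $\sum_{i>l}\mu_i\le\mu_l/(12GA^2)$, the quadratic part of $\sum_i\mu_iE_i$ is at least $\|w\|^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
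Replace $g_l$ by $\min(R,(g_l)_+)$, which changes nothing at integer $t$. Let $\Lambda$ be a Lipschitz constant of $\max_l\omega_l\di{g_l(x,t)}$ with respect to $t$. One of polynomial bit length is obtained from the coefficients of the networks. Rounding $t$ to a nearest integer shows that
\[
h(x)=\min_{t\in[0,T-1]}\ \Big(\Lambda\di{t}+\max_l\omega_l\di{g_l(x,t)}\Big).
\]
The term $\di{t}$ is a network of degree one with $O(\log T)$ gates, by the first case in the proof of Lemma~\ref{lem:game}. Apply that lemma to each $\di{g_l(x,t)}$, with four disjoint sets of variables $y_l=(y_l^2,\dots,y_l^k)$, and put
\[
\gamma=\Lambda\di{t}+\max_l\ \omega_l\,\gamma_0\big(g_l(x,t),y_l\big).
\]
This is a network of degree $\delta$ with $O(G+\log T+m_2+\dots+m_k)$ gates. A nondecreasing function of four terms with disjoint variables is minimized, or maximized, by treating each term separately. Applying this from the last move to the first gives
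\begin{equation}\label{eq:hgame}
h(x)=\min_{t,\,y_1^2,\dots,y_4^2}\ \ \max_{y_1^3,\dots,y_4^3}\cdots\ \gamma .
\end{equation}

Take $\epsilon=1/16$. If $k$ is even, the last player minimizes, and we let $q$ be the polynomial that Lemma~\ref{lem:lift} associates with $\gamma$. If $k$ is odd, we apply the lemma to $-\gamma$ and change the sign of the result. In both cases the variables $w$ go to the last player. The value of the game changes by at most $\epsilon$, so \eqref{eq:zerosum} gives $|\varphi+h|\le\epsilon$. The degree is at most $2\delta\le d$, and all the constants introduced have polynomial bit length.

Finally, let $k=d=2$. The follower's variable is $y=(t,w)$ with $t$ scalar, and the $w$-block of $\nabla^2_{yy}q$ is positive definite. So this matrix has at most one negative eigenvalue. For $(t,w)\in\Theta(x)$ we have
\[
h(x)\le\gamma(x,t)\le q(x,t,w)+\epsilon\le h(x)+\epsilon
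\qquad\text{and}\qquad |a-\gamma(x,t)|\le\epsilon .
\]
The affine function $P=-a$ therefore satisfies $|P+h|\le2\epsilon=1/8$ on $\Theta(x)$.
\end{proof}

\subsection{Value functions with many basins}\label{sec:basins}

Fix a sufficiently large constant $K=K(k)$. We call a format \emph{admissible} if $4K\le n_j\le n_k$ for all $j$, and we write
\[
H=n_1\cdots n_k\log d,\qquad m_j=\lfloor n_j/K\rfloor,\qquad R=\beta^{m_2\cdots m_k}.
\]
Then $4\le m_j\le m_k$ and $m_1\log R=\Theta(H)$. For $K$ large enough, a program with $O(m_j)$ variables at each level $j$ has the given format once unused variables are added.

\begin{theorem}[Number of basins]\label{thm:basins}
For every admissible format there is a zero-sum program with the following property: every function $\psi$ on $\cX_1$ with $|\psi-\varphi|\le1/4$ has at least $2^{\Omega(H)}=d^{\Omega(n_1\cdots n_k)}$ basins. For $k=d=2$, the same holds for a program with $P$ affine and at most one negative eigenvalue in $\nabla^2_{yy}Q$.
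\end{theorem}

\begin{proof}
Write $x=(x_0,\dots,x_{m_1-1})$. Apply Theorem~\ref{thm:rep} with $n=T=m_1$, $\omega_l=2$, and $g_l(x,t)=Rx_t$ at integer $t$. By \eqref{eq:select} we may take $G=O(m_1)$, so the last level has $O(m_k)$ variables. We obtain
\[
h(x)=2\min_{i<m_1}\di{Rx_i}.
\]
Cut $[0,1]^{m_1}$ into $R^{m_1}$ cubes of side $1/R$. The function $h$ vanishes on their boundaries and equals $1$ at their centers. Since $|\psi+h|\le3/8$, the set $\{\psi<-1/2\}$ contains every center and meets no boundary, whatever the values of the unused variables. It therefore has at least $R^{m_1}=2^{\Omega(H)}$ components.
\end{proof}

A \emph{reformulation} of this program is a function $\psi'(x,u)$ of $x\in\cX_1$ and auxiliary variables $u$, possibly taking the value $+\infty$, such that $|\inf_u\psi'(x,u)-\varphi(x)|\le1/4$ for all $x$. It may use arbitrary real coefficients, and it need not be computable.

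\begin{corollary}[Reformulations need many variables]\label{cor:reform}
Let $\psi'$ be a reformulation of a program given by Theorem~\ref{thm:basins}, and let $d'\ge2$.
\begin{enumerate}
\item Suppose $\psi'$ is a polynomial in $N'$ variables, restricted to a Boolean combination of $s\ge1$ polynomial inequalities, all degrees being at most $d'$. Then $N'\log(sd')=\Omega(H)$.
\item Suppose $u$ contains $N'$ binary variables and $\psi'$ is convex once they are fixed. Then $N'=\Omega(H)$, however many continuous variables are used.
\item Suppose $\psi'$ is the value function of a program \eqref{eq:BP} of degree $d'$, with $N'$ variables and a convex lower level. Then $N'\log d'=\Omega(H)$.
\item Suppose $\psi'$ is the value function of a $j$-level program of degree $d'$, with $2\le j<k$ and at most $N'$ variables per level. Then $(N')^j\log d'=\Omega(H)$.
\end{enumerate}
\end{corollary}

\begin{proof}
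A strict sublevel set of $\inf_u\psi'$ is the projection of a strict sublevel set of $\psi'$. So $\psi'$ has $2^{\Omega(H)}$ basins. In the first case it has at most $(sd')^{O(N')}$ basins, by Theorem~\ref{thm:cells}. In the second, its sublevel sets are unions of $2^{N'}$ convex sets. The last two cases follow from Proposition~\ref{prop:upper}.
\end{proof}

The first item covers complementarity constraints. Thus no system of optimality conditions with $O(n+m)$ unknowns, polynomially many constraints and polynomial degree can describe the follower's solutions in general. By the last item, replacing $k$ levels of $N$ variables by $j$ levels of bounded degree can require $\Omega(N^{k/j})$ variables. In contrast, when dimension is free and the lower level is unconstrained, two levels express every semi-algebraic function \cite{BLPV}.

\subsection{Variants and summary of the results}\label{sec:summary}

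\begin{remark}[Perturbed data and inexact followers]
Take the zero-sum program of Theorem~\ref{thm:basins} with $k=2$, and let $\eta=1/16$. Replace $P,Q$ by continuous functions $P',Q'$ within uniform distance $\eta$. If $y$ is $\eta$-optimal for $Q'(x,\cdot)$, then $Q(x,y)\le\min Q(x,\cdot)+3\eta$, so $|P'(x,y)-\varphi(x)|\le1/4$. The basins therefore persist on an open set of data, for any choice among approximate responses. A genericity assumption cannot remove them.
\end{remark}

\begin{remark}[Pessimistic programs]
The estimates of Theorem~\ref{thm:rep} hold for all $y\in\Theta(x)$, so the lower bounds apply to the pessimistic formulation. In that formulation convexity no longer helps: the zero-sum value function $\max_{y\in\cY}(-q(x,y))$ is also the pessimistic value function for $P=-q$ and $Q=0$.
\end{remark}

If the constraints of the last level may depend on the earlier variables, linear data suffice.

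\begin{proposition}[Linear data]\label{prop:linear}
In Theorem~\ref{thm:rep} with $d=2$, the function $-h$ is the value function of a $(k+1)$-level linear program. For $k=2$, it is also the value function of a mixed-binary linear bilevel program with a continuous leader. Both have $O(n+G+\log T+m_2+\dots+m_k)$ variables and constraints, and can be computed in polynomial time.
\end{proposition}

\begin{proof}
The payoff $\gamma$ in \eqref{eq:hgame} has degree one. We use the notation of the proof of Lemma~\ref{lem:lift} for this network, and give player $j\le k$ the affine objective $(-1)^ja$. It remains to enforce $p=p^\star$.

Let an additional player minimize $\sum_i\nu_ip_i$ subject to $p_i\ge0$ and $p_i\ge a_i$, where $\nu_i=(2C+1)^{-i}$. Feasibility means $e\ge0$. By \eqref{eq:error}, $p_i-p_i^\star\ge e_i-C\sum_{l<i}e_l$. Since $\sum_{i>l}\nu_i\le\nu_l/(2C)$, we get $\sum_i\nu_i(p_i-p_i^\star)\ge\frac12\sum_i\nu_ie_i$. So $p^\star$ is the unique solution.

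For the second claim, give the follower the variables $p_i$ and binary variables $\sigma_i$, with the constraints $0\le p_i\le U\sigma_i$ and $a_i\le p_i\le a_i+U(1-\sigma_i)$. They are feasible and force $p=p^\star$.
\end{proof}

Table~\ref{tab:summary} collects the exponents. The next section shows that the same lower bounds govern running times.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lcc}
\toprule
\textbf{Class of programs}&\textbf{Exponent}&\textbf{Bound}\\
\midrule
Bilevel, convex lower level&$n+m$&upper\\
Bilevel&$nm$&tight\\
Bilevel, $P$ affine, $Q$ quadratic with one negative eigenvalue&$nm$&tight\\
Zero-sum, $k$ levels&$n_1\cdots n_k$&tight\\
General, $k$ levels of $N$ variables&$N^k$&tight\\
Mixed-binary linear bilevel, $N$ variables and constraints&$N^2$&lower\\
Linear, $k+1$ levels, $N$ variables and constraints&$N^k$&lower\\
\bottomrule
\end{tabular}
\caption{Worst-case exponents for admissible formats, up to constant factors. The base is $d$, or $2$ for linear data.}\label{tab:summary}
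\end{table}

\section{Computational hardness: the optimal running time}\label{sec:comp}

\subsection{Preliminaries on satisfiability}

\subsubsection*{The exponential time hypothesis}

The exponential time hypothesis (ETH) states that, for some $c>0$, satisfiability of 3-CNF formulas in $M$ variables cannot be decided in time $O(2^{cM})$. We use the following consequence of the sparsification lemma.

\begin{theorem}[Impagliazzo, Paturi and Zane \cite{IPZ}]\label{thm:ipz}
Under ETH, there is $c_0>0$ such that satisfiability of 3-CNF formulas with at most $M$ variables and at most $M$ clauses cannot be decided in time $O(2^{c_0M})$.
\end{theorem}

\subsubsection*{Storing an assignment in few real numbers}

Let $\Phi$ be a nonempty 3-CNF formula whose variables are indexed by the pairs $(i,b)$ with $0\le i<n$ and $0\le b<B$. We write a literal as a triple $\ell=(i,b,s)$, where $s\in\{0,1\}$ is the value of the variable that makes it false. For $x\in[0,1]^n$, put
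\[
\rho_\ell(x)=\di{16^bx_i+s/2}.
\]

\begin{lemma}\label{lem:store}
If $\Phi$ is unsatisfiable, then for every $x$ some clause has $\rho_\ell(x)\le1/4$ for all three of its literals. If $\Phi$ is satisfiable, then for some $x$ every clause has a literal with $\rho_\ell(x)\ge7/15$.
\end{lemma}

\begin{proof}
Given $x$, assign to each variable $(i,b)$ a value $s$ with $\di{16^bx_i+s/2}\le1/4$. Any clause violated by this assignment proves the first claim. For the second, let $(\xi_{ib})$ be a satisfying assignment and $x_i=\frac12\sum_b\xi_{ib}16^{-b}$. Modulo one, $16^bx_i$ equals $\xi_{ib}/2$ plus a number in $[0,1/30]$. A true literal has $\xi_{ib}+s=1$, and hence $\rho_\ell(x)\ge1/2-1/30$.
\end{proof}

\subsection{Quantifier elimination has the optimal exponent}

Consider a sequence of formats indexed by $N=n_k$ and admissible for large $N$. We call it \emph{regular} if it can be computed in time $N^{O(1)}$, if $d\le N^{O(1)}$, and if $H(N+1)\le2H(N)$ for large $N$. An example is $n_1=\dots=n_k=N$ with $d$ fixed.

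\begin{theorem}[Optimal running time]\label{thm:eth}
Assume ETH. There is $c=c(k)>0$ such that, for every regular sequence of formats, no algorithm computes within $1/4$ the optimal value of the zero-sum programs of these formats in time $d^{\,c\,n_1\cdots n_k}L^{O(1)}$. The same holds for deciding $\inf\varphi<\theta$. For $k=d=2$, it also holds for programs with $P$ affine and at most one negative eigenvalue in $\nabla^2_{yy}Q$.
\end{theorem}

The theorem follows from the next lemma. The difficulty is that $\Phi$ has far more clauses than the program has variables. We store the clauses in the digits of the coefficients. The follower announces a clause, together with its address in this table.

\begin{lemma}\label{lem:encode}
Let $\Phi$ be as above, with at most $M=nB\ge2$ clauses. In time $M^{O(1)}$ one can build a function $h$ of the form \eqref{eq:h}, with $\log T=O(\log M)$ and $G=O(n+\log M)$, whose networks take values in $[0,16^B]$ at integer $t$, and such that
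\[
\max h\le2\ \text{ if $\Phi$ is unsatisfiable},\qquad \max h\ge3\ \text{ if $\Phi$ is satisfiable}.
\]
\end{lemma}

\begin{proof}
\textbf{The table.} Encode a clause by an integer $\kappa\in[0,2^\lambda)$ whose bits list its three literals, where $\lambda=3(\lceil\log n\rceil+\lceil\log B\rceil+1)$. Put $r=\lceil B/\lambda\rceil$ and $D=2^{\lambda+3}$. Since $n\lambda r\ge M$, we can list the codes of all clauses, with repetitions, as an array $\kappa_{u,v,j}$ with $0\le u<n$, $0\le v<\lambda$ and $0\le j<r$. Define
\[
W_{u,v}=\sum_{j<r}\kappa_{u,v,j}D^{-j-1}\in[0,1].
\]
Modulo one, $D^jW_{u,v}$ equals $\kappa_{u,v,j}/D$ plus a nonnegative remainder of at most $(2^\lambda-1)/(D(D-1))\le1/(8D)$. For an integer $\kappa\in[0,2^\lambda)$ we have $|\kappa-\kappa_{u,v,j}|/D<1/8$. Therefore
\begin{equation}\label{eq:table}
8D\,\di{D^jW_{u,v}-\kappa/D}\quad
\begin{cases}\le1&\text{if }\kappa=\kappa_{u,v,j},\\ \ge7&\text{otherwise.}\end{cases}
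\end{equation}

\textbf{The networks.} Let the binary expansion of $t$ consist of four fields $\kappa,u,v,j$, so that $\log T=O(\log M)$. The field $\kappa$ splits into three triples $(i_l,b_l,s_l)$. Each of the indices $u,v,j,i_l,b_l$ is truncated to its range by taking a minimum, while $\kappa$ is left unchanged. At integer $t$ we want
\[
g_l=16^{b_l}x_{i_l}+s_l/2\quad(l=1,2,3),\qquad g_4=1+D^jW_{u,v}-\kappa/D .
\]
These numbers lie in $[0,16^B]$, because $D^{r-1}\le4^B$. They are computed as follows.
\begin{enumerate}
\item The leading bit of an integer $t\in[0,2^{e+1})$ is $(t-2^e+1)_+-(t-2^e)_+$. Removing it and repeating gives all the bits. So the fields, the truncated indices and their bits cost $O(\log M)$ gates.
\item The coordinates $x_{i_l}$ cost $O(n)$ gates, by \eqref{eq:select}.
\item The $n$ indicators $\chi_i=(1-|u-i|)_+$ cost $O(n)$ gates. The $\lambda$ numbers $W_{u,v'}=\sum_iW_{i,v'}\chi_i$ are linear in them. Selecting $v'=v$ costs $O(\lambda)$ gates.
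\item To multiply $z\in[0,1]$ by $D^j$, run through the bits $j_e$ of $j$ and perform the update
\[
z\leftarrow z+(D^{2^e}-1)\big(z-16^B(1-j_e)\big)_+ .
\]
Multiplication by $16^{b_l}$ is done in the same way. This costs $O(\log M)$ gates.
\end{enumerate}

\textbf{The gap.} Take $\omega_1=\omega_2=\omega_3=8$ and $\omega_4=8D$. Suppose that $\Phi$ is unsatisfiable. Given $x$, let $t$ encode the clause provided by Lemma~\ref{lem:store} and an address of that clause. All four terms in \eqref{eq:h} are then at most $2$.

Suppose that $\Phi$ is satisfiable, take $x$ from Lemma~\ref{lem:store}, and consider any $t$. If $\kappa\ne\kappa_{u,v,j}$, the fourth term is at least $7$ by \eqref{eq:table}. Otherwise $\kappa$ encodes a clause of $\Phi$, and one of the first three terms is at least $56/15>3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
For each format of the sequence, take $m_j$ and $R$ as in Section~\ref{sec:basins}. Put $n=m_1$ and $B=\lfloor\frac14\log R\rfloor\ge1$. Then $16^B\le R$, and $nB\ge c_1H$ for some $c_1=c_1(k)>0$.

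Let $\Phi$ have at most $M$ variables and clauses, with $M$ large. Choose the least $N$ with $c_1H(N)\ge M$. By regularity, $N\le H(N)\le2M/c_1$. Add unused variables to $\Phi$, and apply Lemma~\ref{lem:encode} and then Theorem~\ref{thm:rep}. Since $\log(nB)=O(\log N)$, which is at most $m_k$ for large $N$, the last level has $O(m_k)$ variables. We thus obtain, in time $M^{O(1)}$, a program of the required format.

Its optimal value is at least $-2-1/8$ if $\Phi$ is unsatisfiable, and at most $-3+1/8$ otherwise. An approximation within $1/4$, or a comparison with $-5/2$, tells the two cases apart. An algorithm as in the statement would therefore decide $\Phi$ in time $2^{2cM/c_1}M^{O(1)}$. For $c<c_0c_1/2$ this contradicts Theorem~\ref{thm:ipz}.
\end{proof}

\begin{remark}[The theory of the reals]
For these programs, $\inf\varphi<-5/2$ is the sentence
\[
\exists x^1\in\cX_1\ \forall x^2\in\cX_2\ \exists x^3\in\cX_3\cdots\quad q(x^1,\dots,x^k)>5/2 .
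\]
So, under ETH, the product of the block sizes in the exponent of the decision procedures of \cite{Renegar,BPR} is optimal up to a constant factor, for every fixed number $k\ge2$ of blocks.
\end{remark}

\begin{remark}[Linear data]
With Proposition~\ref{prop:linear}, the same proof shows that $(k+1)$-level linear programs with $N$ variables and constraints require time $2^{\Omega(N^k)}$ under ETH. Mixed-binary linear bilevel programs require time $2^{\Omega(N^2)}$, although purely binary ones are solved by enumerating $2^N$ points.
\end{remark}

When polynomials are given densely, the gap between the two exponents separates polynomial from superpolynomial time.

\begin{corollary}[Dense encoding]
Consider programs \eqref{eq:BP} with $d\ge(n+m)^2$, given by the list of the coefficients of all monomials of degree at most $d$. If the lower level is convex, $\inf\varphi<\theta$ can be decided in polynomial time. Under ETH, this is impossible for general lower levels.
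\end{corollary}

\begin{proof}
The number of monomials is $\binom{n+m+d}{n+m}$, which lies between $d^{(n+m)/2}$ and $(d+1)^{n+m}$. Polynomial time thus means time $d^{O(n+m)}L^{O(1)}$. Apply Proposition~\ref{prop:upper}, and Theorem~\ref{thm:eth} with $n=m=N$ and $d=4N^2$.
\end{proof}

\subsection{A time lower bound without any hypothesis}

A bilevel program of length $L$ can encode a formula of length almost $L^2$. This allows us to use a time hierarchy theorem in place of ETH.

\begin{theorem}[Unconditional hardness]\label{thm:uncond}
Let $0<\epsilon<1$. No nondeterministic multitape Turing machine recognizes in time $O(L^{2-\epsilon})$ the programs \eqref{eq:BP} of degree four whose optimal value is negative.
\end{theorem}

We write $\tilde O$ to hide polylogarithmic factors, and use two known results. First, $\mathrm{NTIME}(N^a)\subsetneq\mathrm{NTIME}(N^b)$ for $1\le a<b$ \cite{Cook}. Second, every language in $\mathrm{NTIME}(N)$ reduces to 3-CNF formulas of size $\tilde O(N)$ whose $j$-th clause can be computed in polylogarithmic time, given $j$ and random access to the input \cite{Tourlakis,FLMV}. This formulation is taken from \cite{Williams}.

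\begin{proof}[Proof of Theorem~\ref{thm:uncond}]
Take a language in $\mathrm{NTIME}(N^2)$ but not in $\mathrm{NTIME}(N^{2-\epsilon/2})$. Pad a word of length $N$ to length $N^2$, and let $\Phi$ be the associated formula, of size $\tilde O(N^2)$. Replacing each access to the word by a multiplexer gives a circuit of $\tilde O(N)$ NAND gates that maps $j$ to the $j$-th clause. Indices out of range are sent to the first clause. Index the variables of $\Phi$ as in Lemma~\ref{lem:store}, with $n=B=\tilde O(N)$ a power of two.

We write a system of equations in $x\in[0,1]^n$ and auxiliary variables $y$, all in $[0,1]$. The inputs of the circuit satisfy $e(1-e)=0$, and its gates satisfy $e=1-e'e''$. For each of the three output literals $\ell=(i,b,s)$ we add the following equations.
\begin{enumerate}
\item A binary tree of selectors $v=(1-e)v'+ev''$, driven by the bits of $i$, produces $\xi=x_i$.
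\item The recursion $z_0=\min(\xi,1-\xi)$, $z_{j+1}=\min(2z_j,1-2z_j)$ produces $z_j=\di{2^j\xi}$ for $j<4B$. Here $z=\min(v,v')$ is written as $v=z+p$, $v'=z+p'$, $pp'=0$.
\item A second tree of selectors, driven by the bits of $b$, produces $\zeta=z_{4b}$.
\item We require $(1-2s)(1-4\zeta)=p''$. This has a solution $p''\in[0,1]$ exactly when $\rho_\ell(x)\le1/4$.
\end{enumerate}
There are $\tilde O(N)$ equations, each of degree at most two with $O(1)$ terms and bounded coefficients. Let $Q$ be the sum of their squared residuals, and $P=-Q$. Then $\varphi(x)=-\min_yQ(x,y)$ vanishes if some clause has $\rho_\ell(x)\le1/4$ for all three literals, and is negative otherwise. By Lemma~\ref{lem:store}, the optimal value is negative if and only if $\Phi$ is satisfiable.

The program has length $\tilde O(N)$ and is written in time $\tilde O(N)$. A machine as in the statement would place the language in $\mathrm{NTIME}(N^{2-\epsilon/2})$, a contradiction.
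\end{proof}

\section{Conclusion}

A convex follower adds its dimension to the exponent of a polynomial program, and a nonconvex follower multiplies the exponent by it. One negative eigenvalue is enough, and generic data do not prevent it.

Three limits should be kept in mind. The tight time bounds depend on ETH. The instances of Theorems~\ref{thm:basins} and~\ref{thm:eth} have coefficients with polynomially many bits, so the accuracy $1/4$ is tiny relative to the data. Finally, our bound for single-level reformulations of \eqref{eq:BP} is quadratic. By Proposition~\ref{prop:upper}, counting basins cannot give more, and a superpolynomial bound would need another method.

\appendix

\section{Proof of the upper bounds}\label{app:upper}

\begin{theorem}[Renegar {\cite[Theorems 1.1 and 1.2]{Renegar}}]\label{thm:qe}
Consider a prenex formula with a fixed number of quantifier blocks, whose sizes have product $\Pi$. Suppose that it has $f\ge1$ free variables and involves $s$ polynomials of degree at most $d\ge2$. The set it defines is a union of $(sd)^{O(f\Pi)}$ sets, each given by a conjunction of $(sd)^{O(\Pi)}$ sign conditions on polynomials of degree $(sd)^{O(\Pi)}$. For a formula with integer coefficients and length $L$, this description can be computed in time $(sd)^{O(f\Pi)}L^{O(1)}$. Without free variables, truth can be decided in time $(sd)^{O(\Pi)}L^{O(1)}$.
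\end{theorem}

\begin{theorem}[{See \cite[Chapter 7]{BPR}}]\label{thm:cells}
A subset of $\RR^f$ defined by a Boolean combination of $s$ sign conditions on polynomials of degree at most $d\ge2$ has at most $(sd)^{O(f)}$ connected components.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
A box $\prod_i[a_i,b_i]$ is the projection of the zero set of the single quartic $\sum_i((z_i-a_i)(b_i-z_i)-\sigma_i^2)^2$. Doubling the variables in this way, we may assume that each formula below involves $O(1)$ polynomials. Projections do not increase the number of components, so it suffices to treat a set that projects onto $\{\varphi<\theta\}$.
\begin{enumerate}
\item By convexity, $y\in\cY=\prod_i[a_i,b_i]$ lies in $\Theta(x)$ if and only if there are $u_i,v_i$ with $\partial_{y_i}Q=u_i^2-v_i^2$ and $u_i(y_i-a_i)=v_i(b_i-y_i)=0$. Combine these equations in one sum of squares and add $P<\theta$. We obtain $O(1)$ conditions of degree at most $2d$ in $O(n+m)$ variables, and both theorems apply.
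\item The set $\{\varphi<\theta\}$ is the projection of the intersection of
\[
\{(x,v)\in\cX\times\RR\mid\exists y\in\cY,\ Q=v,\ P<\theta\}\quad\text{and}\quad\{(x,v)\mid\forall y\in\cY,\ Q\ge v\}.
\]
Apply Theorem~\ref{thm:qe} to these two sets separately. Their intersection is a union of $d^{O(nm)}$ pieces, each given by $d^{O(m)}$ conditions of degree $d^{O(m)}$ in $O(n)$ variables. Each piece has $d^{O(nm)}$ components and is tested for emptiness in time $d^{O(nm)}L^{O(1)}$.
\item By \eqref{eq:zerosum} and compactness, $\varphi(x^1)<\theta$ means $\forall x^2\in\cX_2\,\exists x^3\in\cX_3\cdots\ q>-\theta$. Apply Theorem~\ref{thm:qe} and treat each piece as above.
\item The formula for $\cF_{j-1}$ uses two copies of the formula for $\cF_j$ and one universal block. By induction, $\cF_j$ has a prenex definition with $k-j$ blocks of size $O(N)$, the first being universal. So $\{x\in\cF_1\mid Q_1(x)<\theta\}$ has $f=O(N)$ and $\Pi=O(N^{k-1})$, and we conclude in the same way.\qedhere
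\end{enumerate}
\end{proof}

\section{Further comments on existing work}\label{app:work}

Jeroslow \cite{Jeroslow} related multilevel linear programs to the polynomial hierarchy, and Sugishita and Carvalho \cite{SC2} recently refined that analysis. For polynomial data, $\Sigma_2^p$-hardness is proved in \cite{BLPV}. Schaefer and \v{S}tefankovi\v{c} \cite{SS} showed that quantification over boxes is complete for each level of the real hierarchy. On the side of upper bounds, the preprint \cite{OpenAI} places sentences with two blocks in the counting hierarchy. These results do not determine the exponent as a function of the dimensions.

Fischer and Rabin \cite{FR} used quantifiers to share a subformula, and F\"urer \cite{Furer} adapted their method to bounded alternation in Presburger arithmetic. The same device gives the doubly exponential lower bounds on the output of quantifier elimination when the number of alternations grows \cite{DH,Weispfenning,BD}. The inductive step of Lemma~\ref{lem:game} is a form of this device for Lipschitz games, and the use of a time hierarchy in Theorem~\ref{thm:uncond} also follows \cite{FR}. In computational geometry, Chan \cite{Chan} proved hardness in the dimension for the search of a point that avoids a list of boxes. There the list is explicit, whereas our follower describes exponentially many forbidden regions.

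Sawtooth functions and bit extraction are standard in the theory of neural networks \cite{BMM,Telgarsky}, as are the descriptions of a positive part by complementarity or by a binary variable. Sugishita and Carvalho \cite{SC1} showed that bilevel linear programming is NP-complete with a single leader variable, which must then carry many bits. Pardalos and Vavasis \cite{PV} proved that one negative eigenvalue makes single-level quadratic programming NP-hard. For both problems, the exponent remains linear in the number of variables and constraints.

\end{document}
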